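# Lower Bounds for Merging Knowledge Bases in Possibilistic Logic from Postulates Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging operators are judged by the postulates they satisfy and by the complexity of inference, and the two criteria are usually studied separately. Qi, Du, Liu and Bell proposed postulates for merging possibilistic knowledge bases, together with a lexicographic operator for which inference is $\Delta_2^p$-complete. In this paper, we ask whether any operator satisfying the postulates can be cheaper. We consider profiles of consistent bases. We first show that the first eight postulates make inference $\Theta_2^p$-hard under randomized reductions. This covers every propositional IC merging operator, and it fails for deterministic many-one reductions unless the polynomial hierarchy collapses. We then add the fairness postulate and require that the weights of a single source be respected. With arbitrary rational weights, inference is now $\Delta_2^p$-hard under randomized reductions, even for Horn inputs. With weight 1 and one smaller weight, it is already $\Theta_2^p$-hard for Horn inputs under deterministic reductions. The lexicographic operator meets these bounds. Finally, we give a propositional IC merging operator for which inference from Horn inputs takes polynomial time.

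## 1 Introduction

Belief merging combines information from sources that may contradict one another. When the sources are uncertain, possibilistic logic [6] lets each of them attach a degree of certainty to its formulas. Since conflicts can be resolved in many ways, merging operators are compared by rationality postulates and by the cost of answering queries against the merged base.

For propositional bases, the standard postulates are those of IC merging [14]. Qi, Du, Liu and Bell [20] extended them to operators that merge possibilistic bases into a classical base. They also defined an operator $\Delta^{Lex}$ by lexicographic aggregation, for which inference is $\Delta_2^p$-complete. By comparison, inference under the usual minimum rule is in $\Theta_2^p$, and it is polynomial for Horn bases.

It is natural to ask whether the extra cost comes from lexicographic aggregation or from the postulates. Existing hardness results do not settle this, because they use the definition of a particular operator. The postulates allow an operator to treat symbols asymmetrically and to behave in unrelated ways on different languages. To our knowledge, the only lower bounds available for all operators are the elementary NP- and coNP-hardness bounds familiar from belief revision [17].

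In this paper, we determine the least complexity that the postulates permit. We call an operator *rational* if it satisfies the postulates of [20], two of them in a weakened form given in Section 2. For profiles of consistent bases, the answer is shown in Table 1.

| Weights allowed | All inputs | Horn inputs |
|---|---|---|
| only 1 | $\Theta_2^p$ (r) | P |
| a fixed finite set containing 1 and a smaller weight | $\Theta_2^p$ | $\Theta_2^p$ |
| all rationals in $(0,1]$ | $\Delta_2^p$ (r) | $\Delta_2^p$ (r) |

*Table 1: The least complexity of a rational operator. In each case, inference for some rational operator lies in the class shown. In the five cases other than P, inference for every rational operator is hard for that class. The mark (r) means that the reduction is randomized.*

The operator $\Delta^{Lex}$ attains all five hard entries, so in these cases no rational operator improves on it. The first row concerns ordinary IC merging operators.

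The paper is organized as follows. Section 2 gives preliminaries. Section 3 proves a lower bound that does not use weights, and Section 4 proves the bounds that do. Section 5 treats the propositional case. We discuss related work in Section 6 and conclude in Section 7.

## 2 Preliminaries on Possibilistic Merging

### 2.1 Bases and operators

For $N\ge 2$, let $\mathcal L_N$ be the propositional language over $p_1,\dots,p_N$, and let $\Omega=\{0,1\}^N$ be its set of interpretations. We write $\chi_x$ for a formula whose only model is $x$.

Weights come from a *scale* $S$. This is either a fixed finite set of rationals in $(0,1]$ containing 1, or the *dense* scale $\mathbb Q\cap(0,1]$, with fractions written in binary. The scale $\{1\}$ is called *flat*.

A *base* $B$ is a finite set of pairs $(\phi,a)$ with $a\in S$. The conjunction of its formulas is $B^*$. **All bases are assumed consistent.** Let $\kappa_B(x)$ be the largest weight of a formula of $B$ that is false in $x$, or 0 if there is none. The possibility distribution of $B$ is $\pi_B=1-\kappa_B$. Two bases are equivalent if they have the same distribution. For $a>0$, we write $B\vdash_\pi(\mu,a)$ if $a$ is the least value of $\kappa_B$ outside $Mod(\mu)$, where $\min\emptyset=1$.

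A *profile* $\mathcal E$ is a nonempty finite multiset of bases, and $\sqcup$ is multiset union. Two profiles are equivalent if their bases can be matched in equivalent pairs. The conjunction of all formulas in $\mathcal E$ is $\bigwedge\mathcal E$.

A *merging operator* assigns a formula $\Delta_\mu(\mathcal E)$ of $\mathcal L_N$ to each $N$, each profile $\mathcal E$ and each constraint $\mu$ over $\mathcal L_N$. We call the models of this formula *selected*. We assume neither computability nor any connection between different values of $N$.

The operator $\Delta^{Lex}$ of [20] selects the models $x$ of $\mu$ for which the vector $(\pi_B(x))_{B\in\mathcal E}$, sorted in decreasing order, is lexicographically greatest.

### 2.2 Postulates

A *conflict set* of $B_1\cup B_2$ w.r.t. $\mu$ is a minimal subset whose formulas are inconsistent with $\mu$. The bases are *equally prioritized* w.r.t. $\mu$ if, for every conflict set $C$, the least weights in $C\cap B_1$ and $C\cap B_2$ coincide [1, 20].

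**(P1)** $\Delta_\mu(\mathcal E)\vdash\mu$.

**(P2)** $\Delta_\mu(\mathcal E)$ is consistent whenever $\mu$ is.

**(P3)** $\Delta_\mu(\mathcal E)\equiv\mu\wedge\bigwedge\mathcal E$ whenever the latter is consistent.

**(P4)** Equivalent profiles and equivalent constraints give equivalent results.

**(P5)** $\Delta_\mu(\mathcal E)\wedge\Delta_\mu(\mathcal F)\vdash\Delta_\mu(\mathcal E\sqcup\mathcal F)$.

**(P6)** The converse of (P5) holds whenever $\Delta_\mu(\mathcal E)\wedge\Delta_\mu(\mathcal F)$ is consistent.

**(P7)** $\Delta_\mu(\mathcal E)\wedge\mu'\vdash\Delta_{\mu\wedge\mu'}(\mathcal E)$.

**(P8)** The converse of (P7) holds whenever $\Delta_\mu(\mathcal E)\wedge\mu'$ is consistent.

**(P9)** Suppose $B_1$ and $B_2$ are disjoint and equally prioritized w.r.t. $\mu$, and $B_i\vdash_\pi(\mu,a)$ for $i=1,2$. Then $\Delta_\mu(\{B_1,B_2\})$ is consistent with both or with neither of $B_1^*$ and $B_2^*$.

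**(P10⁻)** Every model of $\Delta_\mu(\{B\})$ minimizes $\kappa_B$ on $Mod(\mu)$.

**Definition 1** *An operator is* basic *if it satisfies (P1)–(P8). It is* rational *if it also satisfies (P9) and (P10⁻).*

On the flat scale, (P10⁻) follows from (P1) and (P3), and the rational operators are exactly the IC merging operators of [14].

We have weakened two postulates of [20]. Their (P9) does not require disjointness. Their (P10) requires, for every profile, that the result entail all formulas whose weight exceeds the inconsistency degree $\min_{x\models\mu}\max_{B\in\mathcal E}\kappa_B(x)$. Our (P10⁻) is the case of one base. Weaker hypotheses make the lower bounds stronger. They are also needed for the upper bounds: contrary to Proposition 1 of [20], $\Delta^{Lex}$ violates both original forms.

**Example 1** *Let $\mu=\top$. Merging $\{(p,0.9)\}$ with two copies of $\{(\neg p,0.1)\}$ by $\Delta^{Lex}$ gives $\neg p$, although the inconsistency degree is $0.1$. Next, the overlapping bases $\{(p,0.5),(q,0.9),(q\to p,0.1)\}$ and $\{(\neg p,0.5),(q\to p,0.1)\}$ are equally prioritized. Merging them gives $p\wedge q$, which is consistent only with the first.*

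For a basic operator, write $x\le_{\mathcal E}y$ if $x\models\Delta_{\chi_x\vee\chi_y}(\mathcal E)$. The strict part is $<_{\mathcal E}$, and $x\sim_{\mathcal E}y$ means that $x$ and $y$ are *tied in* $\mathcal E$. The following facts are standard [14].

**Lemma 1** *For a basic operator, $\le_{\mathcal E}$ is a total preorder, and the selected interpretations are the $\le_{\mathcal E}$-minimal models of $\mu$. Moreover:*

*(a) In $\le_{\{B\}}$, the models of $B^*$ are tied and strictly precede all other interpretations.*

*(b) If $x\le_{\mathcal E}y$ and $x\le_{\mathcal F}y$, then $x\le_{\mathcal E\sqcup\mathcal F}y$, strictly if either premise is strict.*

*(c) Under (P10⁻), $\kappa_B(x)<\kappa_B(y)$ implies $x<_{\{B\}}y$.*

*Proof.* Totality follows from (P1), (P2) and (P4). Let $x$ be selected under $\mu$, and let $y\models\mu$. Then $x\le_{\mathcal E}y$ by (P7), and if $y\le_{\mathcal E}x$ then $y$ is selected by (P8). Applying these two facts to constraints with three models gives transitivity, and then they give the description of the selected interpretations. Parts (a), (b) and (c) are (P3), (P5)–(P6) and (P10⁻) for constraints with two models. ∎

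By (b), adding or removing a subprofile in which $x$ and $y$ are tied does not change their comparison. We call this *cancellation*.

### 2.3 Complexity

The problem MERGE($\Delta$) is as follows.

- **Input:** $N$ in unary, a profile $\mathcal E$ listed with repetitions, and formulas $\mu$ and $\psi$ of $\mathcal L_N$.
- **Question:** Is $\psi$ a consequence of $\Delta_\mu(\mathcal E)$?

An input is *Horn* if $\mu$ and all formulas of $\mathcal E$ are conjunctions of Horn clauses and $\psi$ is in CNF.

The classes BH (the Boolean hierarchy), $\Theta_2^p$ and $\Delta_2^p$ consist of the problems decidable in polynomial time with constantly, logarithmically and polynomially many NP queries, respectively. A constant number of rounds of parallel NP queries also gives $\Theta_2^p$ [2]. We use two complete problems.

- **LASTSAT.** Given CNF formulas $\varphi_1,\dots,\varphi_k$, and putting $\varphi_0=\top$, is the largest $i$ with $\varphi_i$ satisfiable odd? This is $\Theta_2^p$-complete [2, 23].
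- **LEXSAT.** Given a CNF formula over $v_1,\dots,v_m$ that holds when all symbols are false, is $v_m$ true in its lexicographically greatest model? This is $\Delta_2^p$-complete [15]. (To obtain the restriction, add a most significant symbol $v_0$, replace each clause $C$ by $\neg v_0\vee C$, and add $v_0\vee\neg v_m$.)

**Definition 2** *A problem $A$ is $\mathcal C$-hard* with advice *if there are a $\mathcal C$-complete problem $L$, a polynomial $q$ and a polynomial-time function $R$ with the following property. For every large $n$, some $\sigma\in\{0,1\}^{q(n)}$ satisfies*
$$w\in L\iff R(w,\sigma)\in A\qquad\text{for all $w$ of length $n$.}$$
*It is $\mathcal C$-hard* with random advice *if at least two thirds of the strings $\sigma$ do so.*

Hardness with random advice implies hardness under bounded-error randomized many-one reductions. Hardness without qualification refers to deterministic polynomial-time many-one reductions.

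## 3 A Lower Bound for All Basic Operators

In this section, $\Delta$ is any basic operator on any scale. A reduction cannot know how $\Delta$ ranks the countermodels of a base. We avoid this difficulty in two steps. A random profile forces the operator to break most ties, whatever its ranking is. A random constraint then places the instance to be decided at suitable positions in that ranking.

### 3.1 Breaking ties

Choose $t_1,\dots,t_N$ independently and uniformly from $\{1,\dots,M\}$. Let $\mathcal E_t$ consist of $t_i$ copies of $\{(p_i,1)\}$ for each $i$. The proof of the isolation lemma [16] goes through with the postulates in place of numerical costs.

**Lemma 2** *For each $X\subseteq\Omega$, the probability that $X$ has more than one $\le_{\mathcal E_t}$-minimal element is at most $N/M$.*

*Proof.* Fix $i$ and all $t_j$ with $j\ne i$. Suppose that for some value of $t_i$, a minimal element $x$ of $X$ satisfies $p_i$. By Lemma 1(a,b), for every larger value of $t_i$, $x$ strictly precedes all elements of $X$ that falsify $p_i$. Hence there is at most one value of $t_i$ for which two minimal elements disagree on $p_i$. Sum over $i$. ∎

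**Definition 3** *List $\Omega$ as $\omega_1\le_{\mathcal E}\dots\le_{\mathcal E}\omega_{2^N}$. The profile $\mathcal E$ is* fine *if $\omega_r<_{\mathcal E}\omega_{2r}$ for every $r\in\{1,2,4,\dots,2^{N-1}\}$.*

**Lemma 3** *If $M\ge256N^2$, then $\mathcal E_t$ is fine with probability at least $7/8$.*

*Proof.* Fix $r$. Independently of $t$, form $X$ by including each interpretation independently with probability $q=1/(2r)$.

Suppose $t$ is such that $\omega_r$ and $\omega_{2r}$ are tied. Then $X$ has at least two minimal elements if it contains none of $\omega_1,\dots,\omega_{r-1}$ and exactly two of $\omega_r,\dots,\omega_{2r}$. Since $(1-q)^{r-1}\ge1/2$, this event has probability
$$\binom{r+1}{2}q^2(1-q)^{2r-2}\ge\frac1{32}.$$
By Lemma 2, the joint probability over $t$ and $X$ of having two minimal elements is at most $N/M$. So $\omega_r$ and $\omega_{2r}$ are tied with probability at most $32N/M$. There are $N$ values of $r$. ∎

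### 3.2 Hardness

We now give a single reduction that works for all basic operators.

**Proposition 1** *For every basic operator $\Delta$, MERGE($\Delta$) is $\Theta_2^p$-hard with random advice, even if every base has the form $\{(p_i,1)\}$.*

*Proof.* We reduce from LASTSAT. By appending unsatisfiable formulas, we may write each instance of length $n$ as $\varphi_1,\dots,\varphi_n$ over $n$ symbols. Put
$$e=n+5,\qquad g=n+2e+1,\qquad \ell=n+gn+1,\qquad N=\ell+e+1.$$
Let $M$ be the least power of two with $M\ge256N^2$. The advice consists of $t$ and an independent, uniformly random affine map $h:\mathbb F_2^N\to\mathbb F_2^\ell$. The values $h(x)$ are uniform and pairwise independent.

For $0\le i\le n$, let $A_i\subseteq\{0,1\}^\ell$ consist of the strings whose first $n$ bits satisfy $\varphi_i$ and whose remaining bits begin with $g(n-i)$ zeros followed by a one. These sets are disjoint. Each bit of $h(x)$ is a parity or its negation, and so has a formula of size $O(N^2)$. We can therefore construct in polynomial time formulas $\alpha_i$ of $\mathcal L_N$ with $Mod(\alpha_i)=h^{-1}(A_i)$. The reduction outputs
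$$\mathcal E_t,\qquad\mu=\bigvee_{i=0}^n\alpha_i,\qquad\psi=\bigvee_{i\text{ odd}}\alpha_i.$$

Fix $t$ such that $\mathcal E_t$ is fine, and list $\Omega$ as in Definition 3. Fix an instance, and let $s$ be its last satisfiable index. Then $A_i=\emptyset$ for $i>s$. Let $a$ and $b$ be the densities in $\{0,1\}^\ell$ of $A_s$ and of $A'=\bigcup_{i<s}A_i$. We have
$$a\ge2^{-n-g(n-s)-1}\ge2^{-\ell},\qquad b\le2^{-g(n-s+1)}\le2^{-2e}a.$$
Let $r$ be the power of two with $2^e\le ra<2^{e+1}$. Then $r\le2^{N-1}$. Consider two events.

- None of $\omega_1,\dots,\omega_r$ is mapped into $A_s$. By Chebyshev's inequality, this has probability at most $1/(ra)\le2^{-e}$.
- One of $\omega_1,\dots,\omega_{2r}$ is mapped into $A'$. This has probability at most $2rb\le4\cdot2^{-e}$.

Suppose neither occurs. Then $\mu$ has a model among $\omega_1,\dots,\omega_r$. By fineness, all selected interpretations are among $\omega_1,\dots,\omega_{2r}$, so they all satisfy $\alpha_s$. Thus the result entails $\psi$ if and only if $s$ is odd.

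There are at most $2^n$ instances of length $n$. The advice fails on some instance with probability at most $1/8+5\cdot2^{n-e}=9/32<1/3$. ∎

The constraint in this proof is not in CNF. We cannot convert it by adding symbols, because the operator may behave differently on the larger language. If the advice may depend on the operator, a second argument gives clausal inputs. It uses the Sauer–Shelah lemma [21]: a subset of $\{0,1\}^N$ with more than $\sum_{j<n}\binom Nj$ elements realizes all $2^n$ assignments on some set of $n$ coordinates.

**Proposition 2** *For every basic operator $\Delta$, MERGE($\Delta$) is $\Theta_2^p$-hard with advice, even if every base has the form $\{(p_i,1)\}$ and $\mu$ and $\psi$ are in CNF.*

*Proof.* Call a set of interpretations a *cube* if it is obtained by fixing the values of $p_1,\dots,p_j$ for some $j$. Cubes are nodes of a binary tree of depth $N$. Hence the complement of a union of $k\ge1$ cubes is a union of at most $Nk$ cubes, which can be found in polynomial time.

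Put $g=n^2$ and $N=g(n+1)+1$, and take a fine profile $\mathcal E$ of polynomial size from Lemma 3. For $0\le i\le n+1$, let
$$r_i=2^{g(n+1-i)},\qquad L_i=\{x\mid x\le_{\mathcal E}\omega_{r_i}\}.$$
These sets decrease with $i$, and $r_i\le|L_i|<2r_i$ by fineness.

We choose cubes $T_0,\dots,T_n$ in turn, with $T_i$ contained in the complement of $L_{i+1}\cup T_0\cup\dots\cup T_{i-1}$. This complement contains $L_i\setminus L_{i+1}$, because each earlier $T_j$ misses $L_{j+1}\supseteq L_i$. It is a union of at most $N(n+2)r_{i+1}$ cubes. So we can choose $T_i$ with
$$|T_i\cap L_i|\ge\frac{2^g-2}{N(n+2)}>(N+1)^n,$$
where the last inequality holds for large $n$. By the Sauer–Shelah lemma, $T_i\cap L_i$ realizes all assignments on some set $J_i$ of $n$ symbols. The advice consists of $\mathcal E$, the sets $J_i$, and conjunctions of literals $\tau_i$ defining the $T_i$.

Given $\varphi_1,\dots,\varphi_n$, write each $\varphi_i$ over the symbols $J_i$. Output $\mathcal E$ and
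$$\mu=\Big(\bigvee_{i=0}^n\tau_i\Big)\wedge\bigwedge_{i=1}^n(\tau_i\to\varphi_i),\qquad\psi=\bigwedge_{i\text{ even}}\neg\tau_i.$$
Both have CNFs of polynomial size without new symbols. For $\bigvee_i\tau_i$, use one clause for each cube in its complement.

Let $s$ be the last satisfiable index. Then $\mu$ has a model in $L_s$, so all selected interpretations lie in $L_s$. The cubes $T_i$ with $i<s$ miss $L_s$, and those with $i>s$ contain no model of $\mu$. Hence all selected interpretations lie in $T_s$, and $\psi$ follows if and only if $s$ is odd. ∎

Hardness with advice has the usual consequence.

**Proposition 3** *If MERGE($\Delta$) is in BH for some basic operator $\Delta$, then the polynomial hierarchy collapses.*

*Proof.* We use Kadin's argument [12]. Every problem in BH has the form $\{w\mid c(w)\text{ is odd}\}$, where $c$ takes values in a fixed set $\{0,\dots,k\}$ and each condition $c(w)\ge j$ is in NP [3]. Deciding whether an odd number of $k+1$ given formulas are satisfiable is in $\Theta_2^p$. Proposition 1 therefore gives a function $c$ from $(k+1)$-tuples of formulas of length at most $n$ to $\{0,\dots,k\}$ with two properties. Its parity is that of the number of satisfiable entries, and the conditions $c\ge j$ are in NP/poly.

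For a sequence $\bar u$ of unsatisfiable formulas, let $c^*(\bar u)$ be the maximum of $c$ over all completions of $\bar u$ by satisfiable formulas. Appending an unsatisfiable formula changes the parity of $c^*$. Start from the empty sequence and append unsatisfiable formulas for as long as $c^*$ can be decreased. This stops at a sequence $\bar u$ of length at most $k$.

Now a formula $u$ is unsatisfiable if and only if $c(\bar u,u,\bar s)>c^*(\bar u)$ for some sequence $\bar s$ of satisfiable formulas. Taking $\bar u$ and $c^*(\bar u)$ as further advice gives coNP $\subseteq$ NP/poly, which collapses the polynomial hierarchy [24]. ∎

## 4 The Cost of Weights

In Sections 4.1 and 4.2, $\Delta$ is a rational operator on a scale that is not flat.

### 4.1 Comparing weights across sources

Postulate (P10⁻) concerns weights inside one base. We show that fairness transfers this comparison to different bases. Write $D_x^a=\{(\chi_x,a)\}$.

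**Lemma 4** *Let $a<1$ be a weight, and let $\phi$ and $\theta$ be consistent.*

*(i) If $x$ and $y$ agree on $\phi$, they are tied in the profile consisting of $\{(\phi,a)\}$.*

*(ii) If $x\models\theta\wedge\neg\phi$ and $y\models\phi\wedge\neg\theta$, they are tied in the profile consisting of $\{(\phi,a)\}$ and $\{(\theta,a)\}$.*

*(iii) If $b$ is a weight with $a<b<1$, and $x\ne y$, then $y$ strictly precedes $x$ in $\{D_x^a,D_y^b\}$.*

*Proof.* By (P4), we may replace a base $B$ by its *canonical form* $\{(\neg\chi_w,\kappa_B(w))\mid\kappa_B(w)>0\}$. We may also make two bases disjoint by rewriting their formulas.

*Step 1.* Suppose $x$ is the only model of $C^*$, and put $Y=Mod(B^*)\cup\{x\}$. Suppose that
$$\kappa_B(x)=\min_{Mod(B^*)}\kappa_C=\min_{\Omega\setminus Y}\kappa_B=\min_{\Omega\setminus Y}\kappa_C=a.$$
Take canonical forms and a constraint with model set $Y$. The only conflict set consists of the formula of $B$ excluding $x$ and the formulas of $C$ excluding the models of $B^*$. Both parts have least weight $a$, so (P9) applies. Hence, in $\{B,C\}$, $x$ is tied with the minimal models of $B^*$.

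*Step 2.* We show that any two distinct interpretations $y,z\ne x$ are tied in $\{D_x^a\}$. Put
$$B=\{(\chi_y\vee\chi_z,a)\},\qquad C=\{(\chi_x,a),(\neg\chi_y,1)\}.$$
Since $|\Omega|\ge4$, Step 1 applies to each of the pairs $(B,C)$, $(D_z^a,D_x^a)$ and $(D_z^a,C)$. In the first pair, $z$ strictly precedes $y$, by Lemma 1 and $a<1$. Thus $x$ and $z$ are tied in all three pairs. As
$$\{B,C\}\sqcup\{D_z^a,D_x^a\}=\{B,D_x^a\}\sqcup\{D_z^a,C\},$$
cancellation shows that they are tied in $\{B,D_x^a\}$. By symmetry, so are $x$ and $y$, and hence so are $y$ and $z$. Cancelling $B$ proves the claim.

*Step 3.* Let $B$ be any base with $\kappa_B(x)=a$. We show that $x$ is tied in $\{B,D_x^a\}$ with every model of $B^*$. Put only $B$ in canonical form, and take $\mu=\top$. The only conflict set is $\{(\neg\chi_x,a),(\chi_x,a)\}$, so (P9) applies. By Step 2, interpretations other than $x$ are compared as in $\{B\}$. So the models of $B^*$ are tied, and every selected interpretation lies in $Mod(B^*)\cup\{x\}$. By (P9), all of these are selected.

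For (ii), Step 3 shows that $x$ and $y$ are tied in each of $\{\{(\phi,a)\},D_x^a\}$, $\{\{(\theta,a)\},D_y^a\}$ and $\{D_x^a,D_y^a\}$. Take the union of the first two profiles and cancel the third.

For (i), we may assume by Lemma 1(a) that $x$ and $y$ both falsify $\phi$. By (ii), both are tied with a model of $\phi$ in the profile consisting of $\{(\phi,a)\}$ and $\{(\neg\phi,a)\}$. So they are tied with each other there. Cancel the second base.

For (iii), choose a third interpretation $w$ and a base $B$ with $\kappa_B(w)=0$, $\kappa_B(x)=a$ and $\kappa_B(y)=b$. By Steps 2 and 3, both $x$ and $y$ are tied with $w$ in $\{B,D_x^a,D_y^b\}$. Since $x<_{\{B\}}y$, Lemma 1(b) gives the claim. ∎

Call a profile *simple* if each of its bases is a single formula with weight below 1. Let $G$ be the free abelian group with one generator $\langle a\rangle$ for each weight $a<1$. For a simple profile $\mathcal E$, define $c_{\mathcal E}(x)\in G$ as the sum of $\langle a\rangle$ over the bases $\{(\phi,a)\}$ of $\mathcal E$ with $x\not\models\phi$.

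**Lemma 5** *For each $N$, there is a translation-invariant total preorder $\preceq$ on $G$ such that $0\prec\langle a\rangle$ for every generator, $\langle a\rangle\prec\langle b\rangle$ whenever $a<b<1$, and*
$$x\le_{\mathcal E}y\iff c_{\mathcal E}(x)\preceq c_{\mathcal E}(y)\qquad\text{for all simple profiles }\mathcal E.$$

*Proof.* Fix $x\ne y$, and call $c_{\mathcal E}(y)-c_{\mathcal E}(x)$ the difference of $\mathcal E$. Every $g\in G$ is the difference of a simple profile built from $\neg\chi_x$, $\neg\chi_y$ and $\top$.

A simple profile with difference 0 splits into single bases as in Lemma 4(i) and pairs as in Lemma 4(ii), so it ties $x$ and $y$. If $\mathcal E$ and $\mathcal F$ both have difference $g$, take $\mathcal H$ with difference $-g$. By cancellation, $\mathcal E\sqcup\mathcal F\sqcup\mathcal H$ compares $x$ and $y$ both as $\mathcal E$ does and as $\mathcal F$ does. So there is a set $P_{xy}\subseteq G$ such that $x\le_{\mathcal E}y$ exactly when the difference of $\mathcal E$ lies in $P_{xy}$.

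Given a third interpretation $z$, we can realize any difference by formulas on which $z$ agrees with $y$. Then $y$ and $z$ are tied, so $P_{xy}=P_{xz}$. Similarly $P_{xy}=P_{zy}$. Hence all these sets equal one set $P$.

Lemma 1(b) gives $P+P\subseteq P$, and totality gives $P\cup(-P)=G$. Define $g\preceq g'$ by $g'-g\in P$. The strict inequalities follow from Lemma 1(a) and Lemma 4(iii). ∎

### 4.2 Hardness

The preorder $\preceq$ depends on the operator and on $N$, and it need not be lexicographic. Nevertheless, the gaps in a random chain of nested intervals shrink fast enough to express lexicographic priorities.

**Proposition 4** *Let $\Delta$ be a rational operator.*

*(1) On every scale that is not flat, MERGE($\Delta$) is $\Theta_2^p$-hard.*

*(2) On the dense scale, MERGE($\Delta$) is $\Delta_2^p$-hard with random advice.*

*Both statements hold even if each base is one weighted atom, $\mu$ is a conjunction of clauses $\neg p\vee\neg q$, and $\psi$ is an atom.*

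*Proof.* Both reductions use the following construction. Let $\varphi$ be a satisfiable CNF formula over $v_1,\dots,v_m$. Take a symbol $p_l$ for each literal $l$, and a symbol $p_{C,l}$ for each literal $l$ of each clause $C$. Divide these symbols into the groups $\{p_{v_j},p_{\neg v_j}\}$ and $\{p_{C,l}\mid l\in C\}$.

The constraint $\mu$ forbids two true symbols in one group. It also forbids $p_{C,l}\wedge p_{\bar l}$, where $\bar l$ is the complement of $l$. Call a model of $\mu$ *full* if it has a true symbol in every group. The assignments to $v_1,\dots,v_m$ described by full models are exactly the models of $\varphi$.

Fix a weight $a<1$. Let $\mathcal E_0$ contain $m+1$ copies of $\{(p,a)\}$ for each of the above symbols $p$. All full models have the same value of $c_{\mathcal E_0}$, and every other model of $\mu$ exceeds that value by at least $(m+1)\langle a\rangle$. Let $\mathcal E_1$ be a simple profile with $c_{\mathcal E_1}(x)\preceq m\langle a\rangle$ for all full $x$. By Lemma 5, $\Delta_\mu(\mathcal E_0\sqcup\mathcal E_1)$ selects exactly the full models minimizing $c_{\mathcal E_1}$. The query will be $\psi=p_{v_m}$.

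(1) Take an instance $\varphi_1,\dots,\varphi_k$ of LASTSAT, written over pairwise disjoint sets of symbols. With fresh symbols $v_1,\dots,v_k$, form $\bigwedge_i(v_i\to\varphi_i)$. Add a definition of a further symbol $v_m$ as "the last true symbol among $v_1,\dots,v_k$ exists and has odd index". Convert the result to a satisfiable CNF formula $\varphi$, using auxiliary symbols.

Let $\mathcal E_1$ consist of the bases $\{(p_{v_i},a)\}$ for $i\le k$. Every selected interpretation makes $v_i$ true exactly when $\varphi_i$ is satisfiable. So $\psi$ follows if and only if the instance is positive.

(2) For instances $\varphi$ of LEXSAT of length $n$, use $N=3n$, leaving surplus symbols unconstrained. Then one preorder $\preceq$ serves all these instances. Take $a=1/2$ and $[a_0,b_0]=[1/4,1/2]$. Let $Q$ be the least power of two with $Q\ge3n$.

For $j=1,\dots,n$, divide $[a_{j-1},b_{j-1}]$ into $Q$ equal intervals and choose $[a_j,b_j]$ uniformly among them. These choices are the advice. The endpoints have $O(n\log n)$ bits.

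Define the gap of an interval $[u,u']$ as $\langle u'\rangle-\langle u\rangle$, and let $\gamma_j$ be the gap of $[a_j,b_j]$. The $Q$ candidates for $\gamma_j$ are strictly positive and sum to $\gamma_{j-1}$. So at most one candidate $\gamma$ has $2\gamma\succ\gamma_{j-1}$. With probability at least $1-n/Q\ge2/3$, we therefore have $2\gamma_j\preceq\gamma_{j-1}$ for all $j$. In that case, downward induction gives
$$\gamma_j\succ\gamma_{j+1}+\dots+\gamma_n\qquad(1\le j\le n).$$

Let $\mathcal E_1$ consist of $\{(p_{v_j},b_j)\}$ and $\{(p_{\neg v_j},a_j)\}$ for $j\le m$. A full model $x$ has
$$c_{\mathcal E_1}(x)=\sum_{j\le m}\langle a_j\rangle+\sum_{j:\ x\models p_{\neg v_j}}\gamma_j\ \preceq\ m\langle a\rangle.$$
This is minimal exactly when $x$ describes the lexicographically greatest model of $\varphi$. So $\psi$ follows if and only if the instance is positive. ∎

### 4.3 Optimality of lexicographic aggregation

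We next check that the lower bounds are attained.

**Proposition 5** *The operator $\Delta^{Lex}$ is rational. MERGE($\Delta^{Lex}$) is in $\Theta_2^p$ on every finite scale and in $\Delta_2^p$ on the dense scale.*

*Proof.* For each $x$, count the bases with each value of $\kappa_B(x)$, and list these counts by increasing value. The operator maximizes this list lexicographically. The lists add under $\sqcup$, and (P1)–(P8) and (P10⁻) follow.

Assume the hypotheses of (P9). In particular, $B_1^*$ and $B_2^*$ both entail $\mu$. Let $u_1$ be the minimum of $\kappa_{B_2}$ on $Mod(B_1^*)$, and define $u_2$ symmetrically. If either is 0, then (P3) applies.

Otherwise, $B_1$ together with the formulas of $B_2$ of weight at least $u_1$ contains a conflict set $C$. By disjointness, all weights in $C\cap B_2$ are at least $u_1$. By equal priority, so are all weights in $C$. Thus $\max(\kappa_{B_1},\kappa_{B_2})\ge u_1$ on $Mod(\mu)$, and in particular $u_2\ge u_1$. By symmetry, $u_1=u_2$. The pairs of values $(0,u_1)$ and $(u_1,0)$ are therefore both attained in $Mod(\mu)$, and both are optimal. This proves (P9).

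On a finite scale, $m$ bases give at most $(m+1)^{|S|}$ lists. Binary search finds the optimum with $O(\log m)$ NP queries, and one more query decides entailment. On the dense scale, the entries can be determined one at a time, which gives the bound of [20]. ∎

Three of the postulates cannot be omitted from the $\Delta_2^p$ bound.

**Proposition 6** *For each of (P6), (P9) and (P10⁻), some operator on the dense scale satisfies the other nine postulates and has its inference problem in $\Theta_2^p$. In the case of (P6), the problem is also in BH on finite scales and in P for Horn inputs.*

*Proof.* For (P6), use the minimum rule, which minimizes $\max_B\kappa_B$ on $Mod(\mu)$. The preceding proof of (P9) applies to it, and the other postulates are immediate. Its result is $\mu$ conjoined with all formulas above the inconsistency degree. Binary search over the weights gives the three bounds.

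For (P9), minimize $\sum_B\rho_B(x)$, where $\rho_B(x)$ is the number of distinct values of $\kappa_B$ below $\kappa_B(x)$. This operator is basic and satisfies (P10⁻). One round of parallel NP queries finds the values taken by each $\kappa_B$. A second round finds the minimum sums on $Mod(\mu)$ and on $Mod(\mu\wedge\neg\psi)$, since these sums are polynomially bounded integers.

For (P10⁻), replace every weight by 1 and apply $\Delta^{Lex}$. ∎

## 5 Contrast with Propositional Merging

In this section the scale is flat. We show that neither feature of Proposition 4(1), Horn inputs or a deterministic reduction, can be expected there.

A *distance* $d$ assigns, for each $N$, a nonnegative integer $d(x,y)=d(y,x)$ to each pair of interpretations, with $d(x,y)=0$ exactly when $x=y$. For $\mathcal E=\{B_1,\dots,B_m\}$, the operator $\Delta^d$ selects the models of $\mu$ minimizing
$$cost(x)=\sum_{i=1}^m\ \min_{y\models B_i^*}d(x,y).$$
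Every $\Delta^d$ is an IC merging operator [14], and so is rational. We write $V(x)=\{i\mid x\not\models B_i^*\}$.

**Definition 4** *Let $\nu(x)$ be the integer with binary expansion $x$, and let $\delta(x)=2^{\nu(x)}$. The* star distance *is $d^\star(x,y)=\delta(x)+\delta(y)$ for $x\ne y$.*

**Proposition 7** *For Horn inputs, MERGE($\Delta^{d^\star}$) is in P. The same holds with 2-CNF formulas in place of Horn formulas.*

*Proof.* If $\mu$ is inconsistent or $\mu\wedge\bigwedge\mathcal E$ is consistent, the problem is ordinary entailment in the fragment. Assume neither holds.

Compute the $\nu$-least model $z_0$ of $\mu$ and the $\nu$-least model $z_i$ of each $B_i^*$. Each takes $N$ satisfiability tests in the fragment. We have
$$cost(x)=\sum_{i\in V(x)}\big(\delta(x)+\delta(z_i)\big).$$

Let $x$ be selected, and let $z$ be the $\nu$-greatest of $z_0,\dots,z_m$ with $\nu(z)\le\nu(x)$. Let $H$ be the sum of $\delta(z_i)$ over those $i$ with $\nu(z_i)>\nu(x)$. All these $i$ lie in $V(x)$, and $V(x)$ is nonempty. Hence
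$$\delta(x)+H\le cost(x)\le cost(z_0)\le2m\,\delta(z)+H.$$
It follows that $0\le\nu(x)-\nu(z)\le\log_2(2m)$. So every selected interpretation belongs to an explicit list of $O(m\log(2m))$ candidates.

The cost of a candidate is a sum of at most $2m$ powers of two. Store their exponents in binary, and repeatedly replace two equal exponents $j$ by one exponent $j+1$. Once the exponents are distinct, two costs can be compared by comparing their decreasing lists of exponents. We can thus list all selected interpretations in polynomial time and evaluate $\psi$ on them. ∎

This operator depends on the order of the symbols, and we offer it as a limit on what the IC postulates imply. By Proposition 4(1), it has no rational extension to a second weight that remains polynomial on Horn inputs, unless P = NP.

Finally, we show that the advice in Proposition 1 is needed. The assumption $\Theta_2^p\not\subseteq$ BH holds unless the polynomial hierarchy collapses [12].

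**Proposition 8** *If $\Theta_2^p\not\subseteq\mathrm{BH}$, there is a distance $d$ such that MERGE($\Delta^d$) is not $\Theta_2^p$-hard under deterministic many-one reductions.*

*Proof.* Call an input *settled* if all distances give it the same answer. We first give a BH test that is correct on settled inputs.

If $\mu\wedge\bigwedge\mathcal E$ is consistent, use (P3). If $\mu\vdash\psi$, accept. Otherwise, accept if and only if there are $x\models\mu\wedge\neg\psi$ and $z\models\mu\wedge\psi$ with
$$V(x)\cap V(z)=\emptyset\qquad\text{and}\qquad|V(z)|<|V(x)|.$$
This is an NP condition.

Suppose such a pair exists. Put $d(x,z)=1$ and let all other nonzero distances be $m+1$. Then $x$ and $z$ cost $|V(x)|$ and $|V(z)|$, while every other model of $\mu$ costs at least $m+1$. Only $z$ is selected, so the answer for this distance is yes.

Conversely, suppose the answer is yes for all distances. Take any $x\models\mu\wedge\neg\psi$. Put $d(x,y)=1$ for all $y\ne x$, and let all other nonzero distances be $m+1$. As $x$ is not selected, a selected $z$ satisfies $\psi$ and costs less than $|V(x)|\le m$. So every base violated by $z$ is satisfied by $x$, and $z$ costs $|V(z)|$. This gives the required pair.

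We now diagonalize against an enumeration $R_1,R_2,\dots$ of the polynomial-time functions. Before stage $j$, the distance has been fixed for finitely many $N$. Suppose some $R_j(w)$ is an unsettled input whose $N$ is not among them. Then fix the distance for that $N$ so that the answer differs from the answer to $w$ in LASTSAT. If there is no such $w$, do nothing. After all stages, complete $d$ arbitrarily.

If $R_j$ reduced LASTSAT to MERGE($\Delta^d$), then stage $j$ did nothing. So each $R_j(w)$ is not a legal input, or is settled, or uses one of finitely many fixed languages. Illegal inputs are recognized with one NP query, inputs over the fixed languages are decided in polynomial time, and the rest are decided by the test above. This would put LASTSAT in BH, a contradiction. ∎

## 6 Related Work

The closest lower bound from postulates is in Nebel's survey of belief revision [17], where the revision postulates are shown to imply NP- and coNP-hardness. Full meet revision satisfies the AGM postulates and lies in BH. Proposition 3 therefore separates merging from revision, unless the polynomial hierarchy collapses. Eiter and Gottlob [7] classified many individual revision operators, including their Horn restrictions.

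Konieczny, Lang and Marquis [13] proved upper bounds for a broad family of distance-based merging operators and hardness for particular members. Everaere, Konieczny and Marquis [8] studied Gmin operators, as well as quota operators, which are cheaper but give up some IC postulates. The $\Delta_2^p$-completeness of lexicographic inference appears in [4], and that of $\Delta^{Lex}$ in [20]. De Haan and Slavkovik [9] studied the complexity of scoring and distance-based procedures in judgment aggregation. These results start from the form of the rule, whereas Propositions 1–4 assume only postulates.

Merging in the Horn fragment and other fragments was studied in [5, 11]. The main concern there is that the result be expressible in the fragment. Proposition 7 concerns the cost of inference, and its result need not be Horn.

Several of our tools come from elsewhere. Lemma 2 adapts the isolation lemma of Mulmuley, Vazirani and Vazirani [16]. Random parities are used as by Valiant and Vazirani [22], and weighting witnesses by rapidly growing blocks is familiar from threshold computation [10]. Papadimitriou, Schapira and Singer [18] used the Sauer–Shelah lemma to prove hardness for a whole class of mechanisms. Lemma 5 is related to the representation of neutral voting rules satisfying reinforcement by scores in an ordered group [19]. Here neutrality is not assumed, and the part of it that we need is derived in Lemma 4.

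## 7 Conclusion and Discussion

We have asked how cheap an operator satisfying the postulates for possibilistic merging can be. For consistent bases, (P1)–(P8) imply $\Theta_2^p$-hardness with random advice. Adding (P9) and (P10⁻) raises this to $\Delta_2^p$-hardness with random advice on the dense scale, even for Horn inputs. In this sense, the complexity of lexicographic merging is required by its postulates. We have also shown that a rational operator can be polynomial on flat Horn inputs, and that a second weight makes this impossible unless P = NP.

Two questions remain open. We do not know whether the advice in Proposition 4(2) can be removed. Our reductions also rely on integrity constraints, and we have not determined the least complexity of a rational operator when $\mu=\top$.
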